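# Backlog Limits for Distributed Energy Optimality in Systems with Multiple Asynchronous Servers

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $S$ asynchronous on/off servers that share one Poisson queue. Frame lengths are fixed, public, and between 1 and 2. Each server knows its own energy per job, keeps no memory, and decides from the current queue size. Neely's ratio algorithm has this form and comes within $\epsilon$ of minimum average power with backlog $O(1/\epsilon)$. We determine how far this can be improved when the arrival rate stays a fixed distance from the breakpoints of the minimum power curve. If the energies were public, backlog $S^{O(1)}\log(1/\epsilon)$ would suffice. With private energies, the best worst-case average backlog is $\min\{2^S,1/\epsilon\}$, up to factors polynomial in $S$ and $\log(1/\epsilon)$. Thus, no memoryless distributed rule improves the exponent of $1/\epsilon$ without paying exponentially in $S$. The matching rule uses the queue size to compare hashes of the energies. It is not monotone in the queue size, and monotone rules need backlog $\Omega(1/\epsilon)$ even with three servers.**

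## I. Introduction

We consider a queue that is emptied by $S$ servers, each running on its own timeline. When a server starts a frame, it looks at the queue and decides whether to take a job. Some servers spend less energy per job than others, and minimum power requires the efficient ones to do the work. However, no server knows how it compares with the rest. The servers can learn this only through the queue.

Neely [1] shows that the queue is enough. His algorithm treats many job classes and general processing modes. It needs no messages, no memory at the servers, and no knowledge of arrival rates. Its power is within $O(1/V)$ of optimal and its backlog is $O(V)$. He notes that the active/idle patterns of the servers form $2^S$ states, and that his algorithm avoids this curse of dimensionality.

We show that an algorithm with the same information cannot avoid the curse and also improve the exponent of the tradeoff. We work in a special case of the model of [1], with one class, on/off modes, fixed frame lengths, and an arrival rate away from the breakpoints of the minimum power curve. Let $B(S,\epsilon)$ be the least worst-case backlog of a memoryless distributed rule with power gap $\epsilon$. For every choice of frame lengths in $[1,2]$, we prove:

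$$S^{-C}\min\{2^S,1/\epsilon\}\;\le\; B(S,\epsilon)\;\le\;\big(S+\log_2(1/\epsilon)\big)^{C}\min\{2^S,1/\epsilon\}\tag{1}$$

where $C$ is an absolute constant. When $S\ge\log_2(1/\epsilon)$, the algorithm of [1] is therefore optimal up to a factor polynomial in $S$. When $S$ is fixed, its backlog can be reduced to a power of $\log(1/\epsilon)$ with no additional information. The lower bound also applies to memoryless distributed rules for any model that contains this special case.

Berry and Gallager [2] and Neely [3] establish square-root and logarithmic energy-delay laws, and Sukumaran [4] gives lower bounds for monotone policies. In these works, one controller knows the entire cost function. Huang and Neely [5] reduce backlog by subtracting an estimate of the Lagrange multiplier, which must be known or remembered. Wei and Neely [6] extend [1] to general renewal systems. Work in [7] treats distributed speed scaling by servers with memory, and work in [8] bounds load balancing delay under memory and message limits.

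The closest ideas concern the communication needed for efficient allocation. Nisan and Segal [9] show that verifying an efficient allocation requires announcing supporting prices. Work in [10] shows that dual decomposition needs order $\log(1/\epsilon)$ bits on a class of allocation problems. This suggests that the queue must represent a price to precision $\epsilon$, and so must range over $1/\epsilon$ values. By (1), the suggestion is correct when there are many servers and wrong when there are few.

Our proofs borrow two devices. The hard instances come from the binary search tree for thresholds, familiar from online learning [11] and from lower bounds for the greater-than problem [12]. The algorithm uses polynomial fingerprints from communication complexity [13]. The main work is to make memoryless servers carry out these comparisons through the long-run distribution of one queue.

## II. Problem Formulation

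Jobs arrive as a Poisson process of rate $\lambda$ to an initially empty queue $Q(t)$. There are $S\ge2$ servers. Server $s$ begins frames at times $0,T_s,2T_s,\ldots$, where $T_s\in[1,2]$. Define $\gamma_s\triangleq1/T_s$ and $\Gamma\triangleq\sum_s\gamma_s$.

Each frame is *active* or *null*. An active frame removes one job at its start and uses energy $c_s\in[1,2]$. A null frame uses no energy. There is no additional idle time. Servers that begin frames simultaneously access the queue one at a time, in index order. Throughout, $0<\epsilon\le1/2$, and constants in $O(\cdot)$ are absolute.

### A. Local Rules

A *local rule* is a collection of functions $x_s(q,c)\in[0,1]$. On seeing $q$ jobs, server $s$ chooses an active frame with probability $x_s(q,c_s)$, using a fresh coin. We set $x_s(q,c)=0$ for $q\le0$. The functions can depend on $\epsilon$, $S$, and all frame lengths. They cannot depend on $\lambda$ or on the energies of other servers.

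The algorithm of [1], run with actual queue sizes, is the local rule that is active exactly when $q>Vc_s$.

### B. Time Averages

An instance $(c_1,\ldots,c_S,\lambda)$ is *regular* if there is a value $y$ such that:

$$\sum_{s:\,c_s<y}\gamma_s+\frac18\;\le\;\lambda\;\le\;\sum_{s:\,c_s\le y}\gamma_s-\frac18$$

Minimum power is obtained by filling the cheapest servers first. It equals $p^{opt}=y\lambda-\sum_s\gamma_s(y-c_s)^+$, and regularity says that it is affine within distance $1/8$ of $\lambda$.

Let $\overline p$ and $\overline Q$ be the $\limsup$ time averages of expected power and expected queue size. A rule is *$\epsilon$-optimal* if $\overline p\le p^{opt}+\epsilon$ on every regular instance. Its *backlog* is the supremum of $\overline Q$ over regular instances. For the given frame lengths, $B(S,\epsilon)$ is the infimum backlog of $\epsilon$-optimal local rules.

Server $s$ makes an *error* if it chooses a null frame when $c_s<y$, or an active frame when $c_s>y$. Let $X_s(t)$ be its expected number of errors up to time $t$.

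*Lemma 1:* If $\overline Q<\infty$, then:

$$\overline p-p^{opt}=\limsup_{t\to\infty}\frac1t\sum_s|c_s-y|X_s(t)$$

*Proof:* The expected number of active frames is $\lambda t-\mathbb E[Q(t)]$. Writing $c_s=y+(c_s-y)$ shows that the expected energy is:

$$tp^{opt}+\sum_s|c_s-y|X_s(t)-y\,\mathbb E[Q(t)]+O(S)$$

Since $Q(t+t')\ge Q(t)-S(t'+1)$, finiteness of $\overline Q$ forces $\mathbb E[Q(t)]/t\to0$. □

### C. Queueing

Fix a regular instance. For $R\in[1/2,S]$ with $|R-\lambda|\ge1/32$, let $\theta(R)$ solve $(e^\theta-1)/\theta=R/\lambda$. It has the sign of $R-\lambda$, and:

$$1/(32S)\le|\theta(R)|\le16S\tag{2}$$

Indeed, $(e^\theta-1)/\theta$ is within $|\theta|$ of 1 for $|\theta|\le1$, is at least $\theta/2$ for $\theta>0$, and is at most $1/|\theta|$ for $\theta<0$. If $A(t)$ counts arrivals, then $e^{\theta(R)(A(t)-Rt)}$ is a martingale. Define $\theta^*\triangleq\theta(\Gamma)$.

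In this subsection, suppose all servers are active whenever they see more than $q_0$ jobs. Applying the maximal inequality to this martingale, with arrivals counted backward from $t$, gives for all $t,z\ge0$:

$$\Pr[Q(t)>q_0+S+1+z]\le e^{-\theta^*z},\qquad \mathbb E[Q(t)]\le q_0+34S\tag{3}$$

Every sequence of horizons tending to infinity has a subsequence along which all the expected time averages used below converge. We work along any such subsequence, and (3) ensures that no mass escapes.

We call a queue size a *level*. Let $\pi(q)$ be the fraction of time at level $q$, and let $\omega(q)$ be the rate of decisions that see level $q$. Define $x(q)\triangleq\max_sx_s(q,c_s)$. Upward and downward crossings alternate, so jumps from $q$ to $q-1$ occur at rate $\lambda\pi(q-1)$.

The next two lemmas hold with a common constant $E=S^{O(1)}$, where $E\ge2$. The notation $\pm a$ represents a quantity of magnitude at most $a$.

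*Lemma 2:* For all $q\ge0$ we have $\omega(q)\le e^E\pi(q)$. For all $q\ge1$:

$$\pi(q-1)=x(q)\pi(q)e^{\pm E}$$

*Proof:* Suppose the level is $q$ at time $t$, possibly just before a decision, and let $0\le k\le33S$. The interval $[t,t+1)$ contains at most $S$ decisions, and so has a gap of length $1/(S+1)$ with no decisions.

Require no arrivals before the gap, exactly enough in its first half to reach level $q+k$, and none in its second half. At most $34S$ arrivals are needed, and $1/8\le\lambda\le S$. This *steering event* therefore has probability at least $e^{-O(S\log S)}$.

Take $k=0$. Each decision that sees $q$ is followed, within one time unit, by an expected time of at least $e^{-O(S\log S)}$ at level $q$. Each instant is counted for at most $S$ decisions. This bounds $\omega(q)$.

Next, $\lambda\pi(q-1)\le x(q)\omega(q)$. Conversely, suppose $Q(t)=q$ and no job arrives in $(t,t+2]$. Every server decides in that interval, so a jump from $q$ to $q-1$ occurs with probability at least $x(q)$. Averaging over $t$ gives $2\lambda\pi(q-1)\ge e^{-2\lambda}x(q)\pi(q)$. □

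*Lemma 3:* Suppose that at levels $a+1,\ldots,a+n$, exactly the servers in a nonempty set $\mathcal A$ are active. If $R=\sum_{s\in\mathcal A}\gamma_s$ satisfies $|R-\lambda|\ge1/32$, then:

$$\pi(a+n)=\pi(a)e^{-\theta(R)n\pm E}$$

*Proof:* Write $\theta=\theta(R)$, $h=a+n+1$, and $k=33S\ge S+1/|\theta|$. If $n<k$, use Lemma 2 and enlarge $E$. Now assume $n\ge k$.

Start at any moment from a level $z$ strictly between $a$ and $h$. Let $P_z$ be the probability of reaching $h$ before $a$. The number of frames begun by $\mathcal A$ differs from $R$ times the elapsed time by at most $S$. The martingale is thus bounded until exit, and for $\theta>0$ optional stopping gives:

$$P_ze^{\theta(h-z-S)}\le1\le P_ze^{\theta(h-z+S)}+e^{-\theta(z-a-S)}$$

The reflected inequalities hold for $\theta<0$. With $\theta^\pm=\max\{\pm\theta,0\}$, we obtain, uniformly over starting moments:

$$P_{a+1}\le e^{-\theta^+(n-S)},\qquad P_{a+k}\ge\tfrac12e^{-\theta^+n}$$

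$$1-P_{h-1}\le e^{-\theta^-(n-S)},\qquad 1-P_{h-k}\ge\tfrac12e^{-\theta^-n}$$

A *passage* is a piece of the sample path that joins $a$ and $h$ and otherwise stays strictly between them. Upward and downward passages alternate, so they have a common rate $F$.

Every upward passage begins with an arrival at level $a$, so $F\le\lambda\pi(a)e^{-\theta^+(n-S)}$. If $Q(t)=a$, steering to $a+k$ and then reaching $h$ before $a$ produces an upward passage that starts in $(t,t+1]$. Hence:

$$F=\pi(a)e^{-\theta^+n\pm S^{O(1)}}$$

Every downward passage begins with a jump from $h$ to $h-1$, and these jumps have rate $\lambda\pi(a+n)$. After such a jump, the queue reaches $h-k$ before the next arrival with probability at least $e^{-2k\lambda}$. Hence:

$$F=\pi(a+n)e^{-\theta^-n\pm S^{O(1)}}$$

Equating the two expressions proves the result. □

### D. Two Benchmarks

Part (a) below is the guarantee of [1], with explicit dependence on $S$. Part (b) is a version of the logarithmic tradeoff of [3]. It shows that regular instances are easy when energies are public.

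*Lemma 4:* (a) $B(S,\epsilon)\le6S^2/\epsilon+34S$.

(b) If servers know all energies, a memoryless threshold rule is $\epsilon$-optimal with backlog $S^{O(1)}\log(1/\epsilon)$.

*Proof:* (a) Use the rule $q>Vc_s$. Let $a_s^*\in[0,1]$ be optimal fractions of active frames. Every decision $a\in\{0,1\}$ satisfies $(q-Vc_s)a\ge(q-Vc_s)a_s^*$.

Let $\mu$ be the mean of $\pi$. The levels seen by active decisions accumulate at rate $\sum_qq\lambda\pi(q-1)=\lambda(\mu+1)$. The average level seen by any one server is at least $\mu-2S$. Summing over decisions gives:

$$\lambda(\mu+1)-V\overline p\ge\lambda(\mu-2S)-Vp^{opt}$$

Take $V=3S^2/\epsilon$ and use (3).

(b) Let the $i$th cheapest server be active when $q>(i-1)W$. Let $i^-$ and $i^+$ count the servers with $c_s<y$ and $c_s\le y$. Errors occur only when $q\le(i^--1)W$ or $q>i^+W$.

At most $S$ applications of Lemma 3 give $\pi(q)\le e^{SE-z/(32S)}$ at these levels. Here $z\ge W$ is the distance to $i^-W$ in the first case and to $(i^+-1)W$ in the second. By Lemmas 1 and 2, $W=S^{O(1)}\log(1/\epsilon)$ suffices. The backlog bound follows from (3). □

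## III. Optimality over Local Rules

Every rule has backlog at least $1/(4S)$. To see this, take equal energies and $\lambda=1/2$, and count the arrivals since the latest decision. The same count gives $1/4$ when all $T_s=1$.

Our hard instances are indexed by $b\in\{0,1\}^d$, where $d\le S-1$. Select one *pivot* server and $d$ *tree* servers, and label the latter $1,\ldots,d$. Tree server $i$ has energy $c_i(b)$ and the pivot has energy $y$, where:

$$c_i(b)=1+\sum_{j<i}b_j2^{-j}+2^{-i},\qquad y=1+\sum_{j\le d}b_j2^{-j}+2^{-d-1}$$

All other servers have energy 1. Let $\lambda(b)$ be the least multiple of $1/8$ that is at least $\sum_{s:c_s<y}\gamma_s+1/8$. These instances are regular.

Tree server $i$ should be active exactly when $b_i=1$, yet its own energy reveals only $b_1,\ldots,b_{i-1}$. Every energy except the pivot's differs from $y$ by at least $2^{-d-1}$. By Lemma 1, an $\epsilon$-optimal rule with finite backlog makes errors at rate at most $2^{d+1}\epsilon$.

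*Theorem 1:* (a) If all $T_s=1$, then $B(S,\epsilon)\ge\min\{2^S,1/\epsilon\}/256$.

(b) For arbitrary frame lengths in $[1,2]$, we have $B(S,\epsilon)\ge S^{-C}\min\{2^S,1/\epsilon\}$ for an absolute constant $C$. This holds even if the rule can depend on $\lambda$.

*Proof:* Fix an $\epsilon$-optimal rule with finite backlog $B$.

(a) Use the first $d$ servers as tree servers. Let $Q_n$ be the level just before the decisions at time $n$. Given $Q_n=q$ in instance $b$, the probability that no tree server errs at time $n$ is:

$$P_q(b)=\prod_{i=1}^d\xi_i^{b_i}(1-\xi_i)^{1-b_i},\qquad \xi_i=x_i\Big(q-\sum_{j<i}b_j,\;c_i(b)\Big)$$

Each $\xi_i$ depends on $b$ only through the earlier bits. Therefore $\sum_bP_q(b)=1$. For uniform $b$ and a positive integer $M$, it follows that the probability of having both $Q_n<M$ and no error is at most $M2^{-d}$.

Between decisions $\mathbb E[Q(t)]$ is affine and non-negative, so $\mathbb E[Q_n]\le2\int_{n-1}^n\mathbb E[Q(t)]dt$. Using Markov's inequality and averaging over $n$ gives:

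$$1\le2^{d+1}\epsilon+M2^{-d}+2B/M$$

Take $d=\min\{S-1,\lfloor\log_2(1/\epsilon)\rfloor-3\}$. If $d\ge2$, the choice $M=2^{d-2}$ yields $B\ge2^d/16$, which implies the claim. Otherwise $\min\{2^S,1/\epsilon\}\le32$, and $B\ge1/4$ suffices.

(b) The order of decisions now varies, so the actions of other servers can leak $b_i$ to server $i$. We show that the arrivals mask this information. We can assume $S$ exceeds an absolute constant, since otherwise $B\ge1/(4S)$ suffices.

*Windows.* Choose as pivot a server with the longest frame $T$, taking the last in the access order if there are several. Let $t_n=nT$, and now let $Q_n$ be the level after all decisions at $t_n$. Window $n$ is $(t_n,t_{n+2}]$.

The *trial* of tree server $i$ is its first decision strictly after $t_{n+1}$. It precedes the pivot's decision at $t_{n+2}$. Call the window *spaced* if no trial lies in the interval $\mathcal J=(t_{n+1},t_{n+1}+1/(4S)]$.

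As $n$ varies, the delay from $t_{n+1}$ to the trial of $i$ is equidistributed either on $(0,T_i]$ or on a set $\{T_i/k,2T_i/k,\ldots,T_i\}$. In both cases it is at most $1/(4S)$ with frequency at most $1/(4S)$. Thus, spaced windows have lower density at least $3/4$. Fix such a window.

*Typical instances.* Let $J_i(b)$ count the frames begun by servers with $c_s<y$, after $t_n$ and before the trial of $i$. This is affine in $b$, with bit coefficients in $[0,4]$. Let $\overline J_i$ be its mean over uniform $b$. Call $b$ *typical* if:

$$\lambda(b)\ge S/8,\qquad |J_i(b)-\overline J_i|\le4\sqrt{S\ln S}\quad\forall i$$

By Hoeffding's inequality, at least $3/4$ of all $b$ are typical.

*An ideal queue.* Fix a typical $b$ and condition on $Q_n=q$. Run a second queue with the same arrivals and coins, in which the pivot follows the rule and every other server removes a job exactly when $c_s<y$. This queue is allowed to become negative. It agrees with the actual queue until the first error in the window. At the trial of $i$, its value is:

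$$q+A'+A''-J_i(b)-Z$$

Here $A''$ counts arrivals in $\mathcal J$, $A'$ counts the other arrivals since $t_n$, and $Z\in\{0,1\}$ is the pivot's decision at $t_{n+1}$. The variable $A'$ is Poisson with mean $\Lambda_i\in[S/8,4S]$. The variable $A''$ is Poisson with mean in $[1/32,1/4]$, and is independent of $(A',Z)$.

Define $v_i=q+\lfloor\Lambda_i\rfloor-\lfloor\overline J_i\rfloor$, which depends on $b$ only through $\lambda$. The ideal queue equals $v_i$ at the trial whenever:

$$A'=\lfloor\Lambda_i\rfloor+J_i(b)-\lfloor\overline J_i\rfloor\quad\text{and}\quad A''=Z$$

The first event specifies a Poisson value within $O(\sqrt{\ln S})$ standard deviations of its mean. By Stirling's formula, it has probability at least $S^{-O(1)}$. The second has conditional probability bounded below by a positive constant.

*Counting.* Say that $(q,\lambda)$ *predicts* $b$ if, for every $i$, we have $b_i=1$ exactly when $x_i(v_i,c_i(b);\lambda)\ge1/2$. By induction on $i$, each pair predicts exactly one $b$.

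Suppose a typical $b$ is not predicted by $(q,\lambda(b))$. Then some server $i$ errs with probability at least $1/2$ on seeing $v_i$. By the coupling, the actual system errs at or before that trial with conditional probability at least some $\kappa=S^{-O(1)}$.

Let $M=\lfloor2^d/(32S)\rfloor$. There are at most $8S$ values of $\lambda$, so pairs with $q<M$ predict at most a quarter of all $b$. For every spaced window, at least half of all $b$ therefore satisfy:

$$1\le\Pr\nolimits_b[Q_n\ge M]+\kappa^{-1}\Pr\nolimits_b[\text{error in window }n]$$

Average over $b$ and $n$, using $Q(t)\ge Q_n-2S$ on $(t_n,t_{n+1}]$. If $M\ge1$, this gives:

$$3/8\le(B+2S)/M+2^{d+3}\epsilon/\kappa$$

Take the largest $d\le S-1$ with $2^{d+3}\epsilon\le\kappa/8$. Then $M/4\le B+2S\le(1+8S^2)B$, which proves the claim. If there is no such $d\ge0$, or if $M=0$, then $\min\{2^S,1/\epsilon\}\le S^{O(1)}$ and $B\ge1/(4S)$ suffices. □

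The count in part (a) does not rely on sequential access. If all servers read the same level, as in [1], replace $\xi_i$ by $x_i(q,c_i(b))$. The identity $\sum_bP_q(b)=1$ is unchanged.

A rule is *monotone* if every $x_s(q,c)$ is non-decreasing in $q$. This includes all threshold rules.

*Theorem 2:* For $S=3$ and arbitrary frame lengths in $[1,2]$, every monotone $\epsilon$-optimal local rule has backlog $\Omega(1/\epsilon)$.

*Proof:* Let $\Delta=C_0\epsilon$ for a large constant $C_0$, and let $n=\lfloor1/(2\Delta)\rfloor$. We can assume $n\ge1$ and finite backlog. For $0\le i\le n$, let $a_i=1+2i\Delta$, and let $s_i$ be 1 for even $i$ and 2 for odd $i$. Let $\tau_i\in[1,\infty]$ be the least $q$ with $x_{s_i}(q,a_i)\ge1/2$.

In instance $i<n$, give servers $s_i$, $3$, $s_{i+1}$ the energies $a_i$, $a_i+\Delta$, $a_{i+1}$, and take $\lambda=\gamma_{s_i}+1/4$. This instance is regular, and its error rate is at most $1/C_0$.

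If $Q(t)<\tau_i$ and no job arrives in $(t,t+2]$, then $s_i$ errs in that interval with probability at least $1/2$. If $Q(t)\ge\tau_{i+1}$ and nine jobs arrive in $(t,t+1]$, then $s_{i+1}$ sees at least $\tau_{i+1}$ jobs during $(t+1,t+3]$. By monotonicity, it errs with probability at least $1/2$.

For large $C_0$, each of the events $Q(t)<\tau_i$ and $Q(t)\ge\tau_{i+1}$ thus has time average probability at most $1/3$. Hence $\tau_i<\tau_{i+1}$ for all $i<n$. It follows that $\tau_{n-1}\ge n$, and so $\overline Q\ge2n/3$ in instance $n-1$. □

## IV. The Dynamic Algorithm

In this section, *polynomial* means at most $(S+\log_2(1/\epsilon))^{O(1)}$.

The algorithm reserves a band of levels for each guess of the optimal active set, together with a few auxiliary guesses. Servers that see a level in the band follow its guess. Between the bands are levels at which service is unlikely. By Lemma 2, these levels control the ratios of the probabilities $\pi(q)$. We choose them so that almost all probability lies on correct bands.

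### A. Comparing Energies

Let $\ell=\lceil\log_2(2S/\epsilon)\rceil$. Server $s$ has *rounded energy* $\lfloor2^\ell c_s\rfloor$ and *key* $(\lfloor2^\ell c_s\rfloor,s)$. Write keys as bit strings of a common polynomial length $\ell'$. Write $s\prec u$ if $s$ has the lexicographically smaller key. Define:

$$\rho_u=\sum_{s\prec u}\gamma_s,\qquad I_u=[\rho_u,\rho_u+\gamma_u],\qquad f_u(z)=(z-\rho_u)(\rho_u+\gamma_u-z)$$

The intervals $I_u$ tile $[0,\Gamma]$. We have $f_u(z)\ge0$ on $I_u$, and $f_u(z)\le-\mathrm{dist}(z,I_u)/2$ elsewhere. For a guess $\hat\lambda\in[0,S]$ of the arrival rate, define:

$$G_{u,u'}=f_u(\hat\lambda-1/16)+f_{u'}(\hat\lambda+1/16)$$

A *test* is a product $\psi=\prod_s\psi_s(c_s)$ of functions with values in $\{0,1\}$. A *signal* is either a constant in $[-1,1]$ or a function $\beta\psi$ with $\beta\in[0,1]$. A *program* for a function of the energies is a list of signals whose sum is that function.

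*Lemma 5:* There is a polynomial $m$ with the following property. For all $s,u,u',\hat\lambda$, there are functions $\sigma_{s,u}$ and $g_{u,u'}$ of the energies such that:

(a) $\sigma_{s,u}\ge1$ if $s\prec u$, and $\sigma_{s,u}\le-1$ otherwise.

(b) $512G_{u,u'}\le g_{u,u'}\le512G_{u,u'}+2$.

(c) Both functions, and their negatives, have programs of length $m$.

*Proof:* For $s\ne u$, the indicator $\chi_{s,u}$ of $s\prec u$ equals:

$$\sum_{i=1}^{\ell'}1\{\text{bit }i\text{ is 0 for }s\text{ and 1 for }u\}\cdot1\{\text{their first }i-1\text{ bits agree}\}$$

Given $\alpha\in(0,1/4]$, choose a prime $P$ of order $(\ell')^2/\alpha$ and at least that large. Let $h_{s,i}$ be the polynomial over $\mathbb F_P$ whose coefficients are the first $i-1$ key bits of $s$. Replace the last indicator by:

$$\frac1P\sum_{z,z'\in\mathbb F_P}1\{h_{s,i}(z)=z'\}\,1\{h_{u,i}(z)=z'\}$$

This is 1 for equal prefixes and at most $\ell'/P$ for unequal ones. The result $\hat\chi_{s,u}$ is within $\alpha$ of $\chi_{s,u}$. Set $\hat\chi_{u,u}=0$.

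Let $\sigma_{s,u}=4\hat\chi_{s,u}-2$. Obtain $g_{u,u'}$ from $512G_{u,u'}+1$ by substituting $\hat\chi$ for $\chi$ in $\rho_u$ and $\rho_{u'}$. The substitution error is $O(S^2\alpha)$. A small enough $\alpha$ of order $S^{-2}$ gives (a) and (b).

A product of tests is a test. After expanding products and splitting large coefficients, both functions are sums of polynomially many tests with coefficients in $[-1,1]$. A negative term is a sum of $S+1$ signals, because:

$$-\beta\psi=-\beta+\sum_{s=1}^S\beta\,\psi_1\cdots\psi_{s-1}(1-\psi_s)$$

Pad all programs with zeros to a common length. □

### B. The Decisions at Each Level

Define the following polynomially bounded parameters, except that for $\zeta$ it is the reciprocal that is polynomial:

$$K=2^{11}S^2,\quad H=64(K+2)SE,\quad \zeta=\frac1{1000m^2S^3},\quad r_0=\Big\lceil\frac H\zeta\Big\rceil,\quad n^*=\Big\lceil\frac{3K}\zeta\Big\rceil$$

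An integer $w$ will be chosen last. Put $D=w/(32S)$ and $W=(K+2)w$, and require $D\ge4E/\zeta$.

Let $\theta_0>\cdots>\theta_J$ be equally spaced from $16S$ down to $1/(32S)$, with spacing at most $\zeta/(32Sn^*)$ and with $J$ polynomial. These are guesses of $\theta^*$.

Levels $1,\ldots,q_0$ are divided into consecutive *segments* $0,\ldots,J$. Above $q_0$, all servers are active. Segment $j$ uses the guess $\hat\lambda=\Gamma\theta_j/(e^{\theta_j}-1)$ and is built from the following pieces. All lists run from lower to higher levels.

- **Step.** A step with signal $v$ has $w+1$ levels. At its first level, server $s$ is active with probability $e^{-\theta_jw-Dv_s}$. Here $v_s=v$ for a constant signal, and $v_s=\beta\psi_s(c_s)$ for $v=\beta\psi$. At the other $w$ levels, all servers are active. A *copy* of a function consists of $m$ steps that carry the signals of its program.

- **Band.** A band has a label $(u,u',b)$, with $b\in\{0,1\}^S$. On its first $W$ levels, the active set is $\mathcal A^-=\{s:b_s=1\}$. On its next $W$ levels, it is $\mathcal A^+=\mathcal A^-\cup\{u,u'\}$. If $\mathcal A^-$ is empty, the first $W$ levels are replaced by one level at which each server is active with probability $e^{-W}$.

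- **Block of height 0.** This consists of $r_0$ steps with signal $1$, a band, and $r_0$ steps with signal $-1$.

- **Block of height $s\ge1$.** Here $u,u',b_{s+1},\ldots,b_S$ are given. Let $N_{s-1}$ be the number of steps in a block of height $s-1$, and let $r_s=\lceil N_{s-1}/(mS)\rceil$. The block consists of:
  1. $r_s$ copies of $-\sigma_{s,u}$;
  2. the block of height $s-1$ with $b_s=0$;
  3. $2r_s$ copies of $\sigma_{s,u}$;
  4. the block of height $s-1$ with $b_s=1$;
  5. $r_s$ copies of $-\sigma_{s,u}$.

- **Segment.** Let $r=3N_S$. For each of the $S^2$ pairs $(u,u')$ in turn, place $r$ copies of $g_{u,u'}$, the block of height $S$ for that pair, and $r$ copies of $-g_{u,u'}$.

All probabilities are at most 1 because $\theta_jw\ge D$. The layout uses only public data, and server $s$ evaluates only functions of $c_s$. This is therefore a local rule.

We have $N_0=2r_0\ge2000m^2S^3$ and $N_s=2N_{s-1}+4mr_s\le2(1+4/S)N_{s-1}$. Consequently, for $1\le s\le S$:

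$$N_S\le e^42^SN_0,\qquad r_s\ge\frac{N_s}{6mS},\qquad r_{s-1}\ge\frac{N_s}{36mS}\tag{4}$$

A segment has $N^*\le7mS^2N_S$ steps. Thus, $q_0$ is at most $2^Sw$ times a polynomial that does not depend on $w$. The signals of every block, and of every segment, sum to zero.

### C. Performance Analysis

Fix a regular instance. Since $x(q)>0$ for $q\ge1$, Lemma 2 shows that every $\pi(q)$ is positive. Define $U(q)=D^{-1}\ln\pi(q)$. Call $q$ *dominated* if $U(q')\ge U(q)+1$ for some $q'$. A dominated level has $\pi(q)\le e^{-D}$.

Call a band *correct* if both its active sets include every server with rounded energy below $\lfloor2^\ell y\rfloor$ and exclude every server with rounded energy above $\lfloor2^\ell y\rfloor$.

*Lemma 6:* Every level in $\{0,\ldots,q_0\}$ is dominated or lies in a correct band.

*Proof:* The *entrance* of a piece is the level just below it. We count level 0 with the first step. Define $\delta_j=32S(\theta_j-\theta^*)$.

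At the first level of a step we have $x(q)=e^{-\theta_jw-Dv}$, since $\min_sv_s=v$. By Lemmas 2 and 3, the change in $U$ from the entrance to the last level of the step is:

$$v+\delta_j\pm\zeta/2\tag{5}$$

The same lemmas and (2) show that $U$ varies by at most $K$ over a step and its entrance. By Lemma 2, it varies by at most $2WE/D=H$ over a band and its entrance. A block or segment with $N$ steps has at most $N/(2r_0)$ bands, so their total contribution is at most $\zeta N/2$. We now eliminate levels in four stages.

*1) The arrival rate.* Across segment $j$, the value of $U$ changes by $N^*(\delta_j\pm\zeta)$. It varies by at most $2KN^*$ over the segment and its entrance.

Suppose $\delta_j>3\zeta$. Successive values of $\delta$ decrease by at most $\zeta/n^*$, and $\delta_J\le0$. The next $n^*$ segments therefore exist and have $\delta\ge2\zeta$. They raise $U$ by at least $n^*\zeta N^*\ge3KN^*$, so all of segment $j$ is dominated. If $\delta_j<-3\zeta$, use the preceding $n^*$ segments and $\delta_0\ge0$.

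It remains to treat a segment with $|\delta_j|\le3\zeta$. The function $\theta/(e^\theta-1)$ is 1-Lipschitz for $\theta>0$, so $|\hat\lambda-\lambda|\le1/64$.

Let $\Phi(q)$ be the sum of the signals of the steps in this segment that lie wholly below $q$. If $q,q'$ belong to a common block or segment with $N$ steps, then:

$$U(q')-U(q)=\Phi(q')-\Phi(q)\pm5\zeta N\tag{6}$$

Indeed, moving both levels to the entrances of their steps or bands costs at most $2H\le\zeta N$. By (5), the intervening steps and bands add an error of at most $4\zeta N$.

*2) The marginal servers.* Call $(u,u')$ *valid* if $I_u$ is within $1/64$ of $\hat\lambda-1/16$ and $I_{u'}$ is within $1/64$ of $\hat\lambda+1/16$. Both targets lie in $[0,\Gamma]$, so $g^*\triangleq\max g_{u,u'}\ge0$.

For an invalid pair, replacing an offending server by one whose interval contains the target raises $G$ by at least $1/128$. By Lemma 5, an invalid pair thus has $g_{u,u'}\le g^*-2$.

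Levels in the block of an invalid pair have $\Phi\le r(g^*-2)+N_S\le rg^*$. Levels in copies of any $g_{u,u'}$ or $-g_{u,u'}$ have $\Phi\le rg^*+m$. In contrast, the block of a maximizing pair contains a level with $\Phi\ge rg^*+r_S$, since $|\sigma_{S,u}|\ge1$. By (4):

$$r_S-m-5\zeta N^*\ge N_S/(8mS)-m\ge1$$

By (6), every level outside the blocks of valid pairs is dominated.

*3) The active set.* Consider a block of height $s\ge1$, and measure $\Phi$ from its start. Its sub-block with $b_s=1\{s\prec u\}$ starts at $r_s|\sigma_{s,u}|$. The other starts at $-r_s|\sigma_{s,u}|$. They contain identical lists of signals. Each level of the wrong sub-block therefore has a counterpart where $\Phi$ is larger by at least $2r_s$.

Levels outside both sub-blocks have $\Phi\le r_s|\sigma_{s,u}|+m$. The right sub-block contains a level with $\Phi\ge r_s|\sigma_{s,u}|+r_{s-1}$. In both cases, (4) and (6) give an increase in $U$ of at least:

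$$N_s/(36mS)-m-5\zeta N_s\ge1$$

Only blocks of height 0 with a valid pair and $\mathcal A^-=\{s:s\prec u\}$ remain.

*4) The band.* For such a block, $I_u$ meets $[\lambda-3/32,\lambda-1/32]$ and $I_{u'}$ meets $[\lambda+1/32,\lambda+3/32]$. Every interval has length at least $1/2$, so $u'$ is either $u$ or its successor under $\prec$. The rate of $\mathcal A^-$ is thus at most $\lambda-1/32$, and the rate of $\mathcal A^+$ is at least $\lambda+1/32$.

By regularity, servers with rounded energy below $\lfloor2^\ell y\rfloor$ have intervals in $[0,\lambda-1/8]$. Those with rounded energy above it have intervals in $[\lambda+1/8,\Gamma]$. Hence $u$ and $u'$ both have rounded energy $\lfloor2^\ell y\rfloor$, and the band is correct.

By Lemma 3 and (2), $U$ rises over the lower part of the band by at least:

$$\frac{W/(32S)-E}{D}\ge K+1$$

Lemma 2 gives the same bound if $\mathcal A^-$ is empty. Likewise, $U$ falls by at least $K+1$ over the upper part.

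By (5), each of the $r_0$ steps before the band raises $U$, and each of the $r_0$ steps after it lowers $U$. On these steps, $U$ is therefore at most $K$ above its value at the nearer end of the band. All their levels are dominated by the last level of the lower part. □

*Theorem 3:* For arbitrary frame lengths in $[1,2]$, there is an $\epsilon$-optimal local rule with backlog at most $2^S(S+\log_2(1/\epsilon))^C$, where $C$ is an absolute constant. The rule does not use $\lambda$.

*Proof:* Use the rule above. Level $q_0$ is not in a band, so it is dominated. Lemma 3 then gives $\sum_{q>q_0}\pi(q)\le32Se^{E-D}$. By Lemmas 2 and 6, decisions outside correct bands occur at rate at most $(q_0+1+32S)e^{2E-D}$. Each error has weight at most 1 in Lemma 1.

Inside a correct band, errors by servers with rounded energy $\lfloor2^\ell y\rfloor$ have weight at most $2^{-\ell}$. Other servers can err only at the special level used when $\mathcal A^-$ is empty, and do so with probability $e^{-W}$. Therefore:

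$$\overline p-p^{opt}\le S2^{-\ell}+Se^{-W}+(q_0+1+32S)e^{2E-D}$$

The first term is at most $\epsilon/2$. Recall that $D=w/(32S)$ and that $q_0/(2^Sw)$ is polynomial. A polynomial choice of $w$ thus ensures $D\ge4E/\zeta$ and makes the other terms total at most $\epsilon/2$. Finally, $\overline Q\le q_0+34S$ by (3). □

Theorems 1 and 3, together with Lemma 4(a), prove (1). In particular, fix $\alpha,\beta\ge0$. Local rules can guarantee backlog $2^{\beta S}\epsilon^{-\alpha}$ times a polynomial, for all $S$ and $\epsilon$, **if and only if $\alpha+\beta\ge1$**. Sufficiency follows from $\min\{2^S,1/\epsilon\}\le2^{\beta S}\epsilon^{-\alpha}$, and necessity follows by taking $\epsilon=2^{-S}$. The algorithm of [1] is the endpoint $(\alpha,\beta)=(1,0)$, and Theorem 3 is the endpoint $(0,1)$.

## V. Conclusions

We determined, up to polynomial factors in $S$ and $\log(1/\epsilon)$, the backlog that memoryless on/off servers with private energies need on regular instances. The queue can represent either a price, which takes about $1/\epsilon$ levels, or an active set, which takes about $2^S$ levels. No local rule does substantially better than the smaller of the two.

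The rule of Theorem 3 serves to show that this limit is tight. Its guarantee concerns long-run averages, and we claim no bound on its convergence time. The lower bounds do not cover servers that keep memory between frames or that can adjust their own timing.
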